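# A DICHOTOMY FOR NOISY RESIDUAL NETWORKS VIA THE SHAPE OF THE DIFFUSION TERM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Residual networks with dropout or stochastic depth are modeled by convection diffusion equations, and their good behavior is often credited to the diffusion term. However, this term is itself a function of the trained weights. We ask which multiplicative noise rules smooth the classifier for all weights, and give a complete answer in every dimension $d\ge2$: the noise covariance must be a scalar multiple of one fixed positive definite matrix, and nonzero whenever the residual is. For such rules we prove a local $H^1$ estimate that involves no norm of the velocity field. Under every other nondegenerate rule, however nearly isotropic, one fixed softmax classifier can be evolved arbitrarily close to any continuous classifier. The solution operators of the dropout equation are even dense among all Markov operators. The minimax risk of the network class is of order $N^{-2/(d+2)}$ in the first case and exactly $1/4$ in the second.

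## 1 INTRODUCTION

A residual network (He et al., 2016) updates a feature in $\mathbb R^d$ by $x_{n+1}=x_n+\Delta t\,v(x_n,t_n)$. This is the Euler scheme for a flow whose velocity $v$ carries the weights (E, 2017). Many regularizers multiply the residual by a random matrix. In the scaling that keeps the noise in the limit, the update is

$$x_{n+1}=x_n+\big(\Delta t\,I+\sqrt{\Delta t}\,M^{(n)}\big)v(x_n,t_n),$$

where the $M^{(n)}$ are independent copies of a centered, square integrable random matrix $M$ (Lu et al., 2018; Sun et al., 2018; Liu et al., 2019). We call

$$\Sigma(v)=\mathbb E[Mvv^\top M^\top]=\sum_kM_kvv^\top M_k^\top$$

the *noise rule*. Here the $M_k$ are finitely many deterministic matrices. The continuous network is

$$dX_t=v(X_t,t)\,dt+\sum_kM_kv(X_t,t)\,dB^k_t,\qquad X_0=x,\quad t\in[0,T]. \tag{1}$$

It turns a base classifier $f$ into $\mathcal T^vf(x)=\mathbb Ef(X_T)$. After reversing time in $v$, $\mathcal T^v$ is the solution operator of

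$$\partial_tu=v\cdot\nabla u+\tfrac12\operatorname{tr}\big(\Sigma(v)\nabla^2u\big),\qquad u(\cdot,0)=f. \tag{2}$$

Anonymous (n.d.) derives convection diffusion equations from axioms on the operator $f\mapsto u$; see also Wang et al. (2024). That paper writes dropout in the form (2) and attributes its benefits to diffusion. Its estimates concern constant isotropic diffusion and depend on $\nabla v$, and the anisotropic case is left open. In (2), though, whoever chooses the weights also chooses where and how the noise acts. This raises a question: **for which rules $\Sigma$ does $\mathcal T^vf$ retain any regularity uniformly in $v$?**

Earlier work treats neighboring problems. Dropout networks are universal when the noise can be averaged over many parallel units (Foong et al., 2020; Manita et al., 2022), and Yao (2026) gives rates. In (1) the state has only $d$ coordinates and the noise acts on the whole residual, so this averaging is unavailable. The universality theorem of Kwossek et al. (2025) lets drift and diffusion be chosen separately. Noiseless flows are universal in $L^p$ (Li et al., 2023), but not uniformly (Dupont et al., 2019).

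On the PDE side, the Hölder estimates of Krylov & Safonov (1980) and Desvillettes & Dietert (2025) require upper and lower bounds on the diffusion. Equation (2) has neither. For $\partial_tu=a\Delta u$ the total Dirichlet energy decreases, a computation that underlies the duality method of Pierre & Schmitt (1997). But a softmax classifier has infinite energy, and localizing with a cutoff brings in $\sup a$.

Our contributions are the following.

- We classify all noise rules. Regularity uniform in $v$ holds exactly for covariances of fixed shape, and every other nondegenerate rule is universal.
- We show that dropout, or stochastic depth, can imitate every Markov operator without extra dimensions.
- We prove a local energy estimate with no upper or lower bound on the diffusivity, and derive its consequences for robustness and learning.

## 2 MAIN RESULTS

### 2.1 General form of regularizing noise

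Throughout, $d\ge2$ and $T>0$ are fixed. Let $\mathcal V$ be the set of velocity fields that are piecewise constant in time with values in $C_c^\infty(\mathbb R^d;\mathbb R^d)$. We consider two properties of a rule.

**[Nondegeneracy]** $\Sigma(v)\ne0$ for $v\ne0$, and $\sum_{j=1}^d\Sigma(e_j)$ is positive definite.

**[Fixed Shape]** $\Sigma(v)=q(v)A$, where $A$ is positive definite and $q(v)>0$ for $v\ne0$.

The first says that every nonzero residual produces noise and every direction can receive some. It allows each $\Sigma(v)$ to be singular. The second, which implies the first, says that the weights control only the strength of the noise. A nondegenerate rule without fixed shape is called *shape-changing*.

A classifier $f=\operatorname{softmax}(Wx+b)$ with at least two classes is *proper* if for each row $w_k$ of $W$ there is a $z$ with $(w_k-w_j)\cdot z>0$ for all $j\ne k$. For two classes this just means $w_1\ne w_2$.

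**Theorem 1.** *For any noise rule, the following are equivalent.*

1. *The rule has fixed shape.*
2. *For every bounded Lipschitz $f$, the family $\{\mathcal T^vf:v\in\mathcal V\}$ is bounded in $H^1_{\rm loc}$.*
3. *For some nonzero $f\in C_c(\mathbb R^d)$, this family is relatively compact in $L^1_{\rm loc}$.*

*If the rule is shape-changing and $f$ is a proper softmax classifier, then every continuous map from $\mathbb R^d$ to the probability simplex is a locally uniform limit of classifiers $\mathcal T^vf$.*

The proof is in Appendix A.

### 2.2 Several models

**Dropout of hidden units:** With keep probability $p\in(0,1)$, we have $\Sigma(v)=\kappa^2\operatorname{diag}(v_1^2,\dots,v_d^2)$, where $\kappa^2=(1-p)/p$. This rule is shape-changing.

**Stochastic depth:** Here $M$ is a scalar and $\Sigma(v)=\kappa^2vv^\top$. This rule is also shape-changing.

**Weight noise:** If the entries of $M$ are uncorrelated with variance $\kappa^2$, then $\Sigma(v)=\kappa^2|v|^2I$, which has fixed shape. Adding independent dropout of any positive strength makes it shape-changing. Thus *adding noise can destroy the regularization*.

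For the first two models more is true. A *Markov operator* is a map $Pf(x)=\int f(y)P(x,dy)$, where the probability measure $P(x,\cdot)$ is weakly continuous in $x$. We write $P_n\to P$ if $P_nf\to Pf$ locally uniformly for every bounded continuous $f$.

**Theorem 2.** *For dropout and for stochastic depth, with any $\kappa>0$, the set $\{\mathcal T^v:v\in\mathcal V\}$ is dense in the Markov operators on $\mathbb R^d$.*

The proof is in Appendix B. So, up to closure, the general convection diffusion equation expresses nothing that its dropout special case does not. Taking $P(x,\cdot)=\delta_{F(x)}$ shows that a single noisy forward pass can approximate any continuous $F:\mathbb R^d\to\mathbb R^d$ with probability near one, uniformly over inputs in a compact set.

### 2.3 Robustness guarantee

After a linear change of coordinates, a rule of fixed shape has $A=I$ and $q(v)\ge\kappa^2|v|^2$ for some $\kappa>0$. For concentric balls with $r<R$, let

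$$\operatorname{cap}(r,R)=\min\Big\{\int|\nabla\zeta|^2:\ \zeta\in H^1_0(B_R),\ 0\le\zeta\le1,\ \zeta=1\text{ on }B_r\Big\}.$$

**Theorem 3.** *Let $\Sigma(v)=q(v)I$ with $q(v)\ge\kappa^2|v|^2$. For every $v\in\mathcal V$ and every bounded Lipschitz $f:\mathbb R^d\to\mathbb R$,*

$$\|\nabla\mathcal T^vf\|_{L^2(B_r)}\le e^{T/(2\kappa^2)}\|\nabla f\|_{L^2(B_R)}+\tfrac32e^{3T/\kappa^2}\operatorname{cap}(r,R)^{1/2}\|f\|_\infty. \tag{3}$$

*The exponent $2$ is optimal. If $f$ is a proper softmax classifier, then on every ball the family $\{\mathcal T^vf\}$ is not equicontinuous and is unbounded in $W^{1,p}$ for each $p>2$.*

The proof is in Appendix C. Fix a perturbation $\delta$ with $|\delta|\le1$, and let $u=\mathcal T^vf$. By (3),

$$\int_{B_r}|u(x+\delta)-u(x)|^2dx\le C|\delta|^2,$$

with $C$ independent of the weights. Hence the points of $B_r$ that have margin at least $\gamma$, and whose prediction is changed by $\delta$, have volume $O(|\delta|^2/\gamma^2)$. Under a shape-changing rule they can fill nearly all of $B_r$, for any $\delta\ne0$ and $\gamma<1$: apply Theorem 1 to labels that alternate on slabs of width $|\delta|$.

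This guarantee concerns perturbations chosen independently of the input. By the second part of Theorem 3, there is no pointwise counterpart uniform in $v$.

### 2.4 Generalization

Let $\mathcal F$ be the class of $1$-Lipschitz functions $\mathbb R^d\to[0,1]$, and let $\mathcal G=\{\mathcal T^vf:f\in\mathcal F,\ v\in\mathcal V\}$. We observe $N$ independent pairs $(x_i,y_i)$, with $x_i$ uniform on $[0,1]^d$ and $y_i$ Bernoulli with mean $g(x_i)$. The minimax risk is

$$\mathcal R_N=\inf_{\hat g}\sup_{g\in\mathcal G}\mathbb E\|\hat g-g\|^2_{L^2([0,1]^d)}.$$

**Theorem 4.** *For a rule of fixed shape, $\mathcal R_N\asymp N^{-2/(d+2)}$. For a shape-changing rule, $\mathcal R_N=1/4$ for every $N$.*

The proof is in Appendix D. In the first case, unrestricted weights leave the rate of the base class $\mathcal F$ unchanged. In the second, no estimator improves on the constant $1/2$ in the worst case.

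## 3 THE CONSTRUCTION

We outline how a shape-changing rule defeats its own noise. The task is to send two nearby groups of inputs through different networks $P_1$ and $P_2$. The velocity sees only the current feature, so the group label must be stored in the position, an idea also used for narrow deterministic networks (Park et al., 2021).

Brownian motion never hits a plane of codimension two, whatever its speed. A diffusion whose covariance depends on the angle around the plane can hit it. This phenomenon goes back to Gilbarg & Serrin (1956); see also Armstrong et al. (2011). We produce it from any shape-changing rule and use it in four stages.

1. Park all features in thin tubes around a fine grid of such planes.
2. Set $v=0$ on the tubes holding the second group and run $P_1$. The first group rarely meets these tubes.
3. With those tubes still frozen, park the first group on a shifted grid.
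4. Set $v=0$ near the shifted grid and run $P_2$.

## 4 CONCLUDING REMARKS

Whether multiplicative noise regularizes uniformly in the weights depends on the shape of its covariance, not on its strength. Our results concern the continuous model (1). The approximating fields are very large, and we do not claim that training finds them. How large they must be for a nearly isotropic rule remains open.

## REFERENCES

Anonymous. A framework of deep neural networks via the solution operator of partial differential equations. Manuscript under double-blind review, n.d.

S. Armstrong, B. Sirakov, and C. Smart. Fundamental solutions of homogeneous fully nonlinear elliptic equations. *Comm. Pure Appl. Math.*, 64, 2011.

L. Desvillettes and H. Dietert. Parabolic regularisation for increasing functions and applications to reaction-diffusion and reaction-cross-diffusion systems. arXiv:2503.08186, 2025.

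E. Dupont, A. Doucet, and Y. W. Teh. Augmented neural ODEs. *NeurIPS*, 2019.

W. E. A proposal on machine learning via dynamical systems. *Commun. Math. Stat.*, 5, 2017.

S. Ethier and T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

A. Foong, D. Burt, Y. Li, and R. Turner. On the expressiveness of approximate inference in Bayesian neural networks. *NeurIPS*, 2020.

D. Gilbarg and J. Serrin. On isolated singularities of solutions of second order elliptic differential equations. *J. Analyse Math.*, 4, 1956.

K. He, X. Zhang, S. Ren, and J. Sun. Deep residual learning for image recognition. *CVPR*, 2016.

N. Krylov and M. Safonov. A certain property of solutions of parabolic equations with measurable coefficients. *Izv. Akad. Nauk SSSR Ser. Mat.*, 44, 1980.

A. Kwossek, D. Prömel, and J. Teichmann. Universal approximation property of neural stochastic differential equations. arXiv:2503.16696, 2025.

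Q. Li, T. Lin, and Z. Shen. Deep learning via dynamical systems: An approximation perspective. *J. Eur. Math. Soc.*, 25, 2023.

X. Liu, T. Xiao, S. Si, Q. Cao, S. Kumar, and C.-J. Hsieh. Neural SDE: Stabilizing neural ODE networks with stochastic noise. arXiv:1906.02355, 2019.

Y. Lu, A. Zhong, Q. Li, and B. Dong. Beyond finite layer neural networks. *ICML*, 2018.

O. Manita, M. Peletier, J. Portegies, J. Sanders, and A. Senen-Cerda. Universal approximation in dropout neural networks. *JMLR*, 23, 2022.

S. Park, C. Yun, J. Lee, and J. Shin. Minimum width for universal approximation. *ICLR*, 2021.

M. Pierre and D. Schmitt. Blowup in reaction-diffusion systems with dissipation of mass. *SIAM J. Math. Anal.*, 28, 1997.

Q. Sun, Y. Tao, and Q. Du. Stochastic training of residual networks: a differential equation viewpoint. arXiv:1812.00174, 2018.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

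T. Wang, C. Bao, and Z. Shi. Convection-diffusion equation: A theoretically certified framework for neural networks. arXiv:2403.15726, 2024.

J.-H. Yao. Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253, 2026.

# APPENDIX

## A PROOF OF THEOREM 1

We compare probability measures in the bounded Lipschitz metric, whose test functions are $1$-Lipschitz and bounded by $1$. Two Markov operators are *within $\varepsilon$ on $K$* if their measures at each $x\in K$ are within $\varepsilon$. The convergence $P_n\to P$ is locally uniform convergence in this metric. Equivalently, $P_n(x_n,\cdot)\to P(x,\cdot)$ weakly whenever $x_n\to x$.

The product $PQ$ moves a feature first by $P$ and then by $Q$. By tightness it is jointly continuous. Likewise, if $P_n\to P$ uniformly on a compact set, then $P_nQ\to PQ$ uniformly on that set. We say that $P$ *fixes* $Z$ if $P(x,\cdot)=\delta_x$ for all $x\in Z$. The closed $\rho$-neighborhood of a set $Z$ is $Z_\rho$.

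**Step 1: fast layers.** For $\phi\in C_b^\infty$ and a positive semidefinite matrix $C$, let $S(\phi,C)$ be the time-one operator of $dX=\phi(X)C^{1/2}dB$. Let $\mathcal S$ be the closure of the finite products of operators $S(\phi,\Sigma(v_0))$ with $v_0\in\mathbb R^d$. It is closed under products. Let $\mathcal C$ be the convex cone generated by the matrices $\Sigma(v_0)$.

**(A1)** *$\mathcal S$ lies in the closure of $\{\mathcal T^v\}$. It contains the transition operators of every driftless diffusion whose covariance is a finite sum $\sum_j\phi_j^2C_j$, with $\phi_j\in C_b^\infty$ and $C_j\in\mathcal C$.*

Take $\zeta\in C_c^\infty$ equal to $1$ near $0$, and run (1) for time $\varepsilon$ with $v=\varepsilon^{-1/2}\zeta(\varepsilon x)\phi(x)v_0$. After rescaling time to $[0,1]$, the drift is $O(\sqrt\varepsilon)$ and the covariance is $\zeta(\varepsilon x)^2\phi^2\Sigma(v_0)$. By stability of Lipschitz SDEs, the operator tends to $S(\phi,\Sigma(v_0))$. For a product, run such fields in succession and then set $v=0$.

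The second assertion is Trotter's product formula (Ethier & Kurtz, 1986). It applies because $C_c^\infty$ is a core in $C_0(\mathbb R^d)$ for an SDE with $C_b^\infty$ coefficients.

In Steps 2 and 3 the rule is nondegenerate. We choose linear coordinates with $I\in\mathcal C$, so that the heat operators $H_t$ belong to $\mathcal S$.

**Step 2: steering.**

**(A2)** *Let $f$ be a proper softmax classifier. For every class $k$, compact $K$ and $\varepsilon>0$, some $P\in\mathcal S$ has $Pf^k\ge1-2\varepsilon$ on $K$.*

Let $F=\{x:(w_k-w_j)\cdot x\ge\ell\text{ for all }j\ne k\}$, with $\ell$ so large that $f^k\ge1-\varepsilon$ on the neighborhood $F_1$. Since $F$ contains a translate of an open cone, Brownian motion from any point satisfies $\liminf_n\mathbb P(B_n\in F)>0$. By the Hewitt–Savage law it hits $F$ almost surely.

Take $\phi\in C_b^\infty$ equal to $0$ on $F$ and $1$ off $F_1$. The solution of $dX=\phi(X)dB$ is a Brownian motion run with the clock $\int_0^t\phi(X)^2ds$, and it stops if it reaches $F$. So the clock has a finite limit, and $X_t$ converges to a zero of $\phi$, which lies in $F_1$.

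Its transition operators $P_t$ therefore satisfy $\lim_tP_tf^k\ge1-\varepsilon$ pointwise. Applying $H_1$ turns bounded pointwise convergence into locally uniform convergence. Take $P=H_1P_t$ with $t$ large.

**Step 3: freezing.**

**(A3)** *Let $Z$ be a closed set contained in $\Lambda\times\mathbb R^{d-2}$, where $\Lambda\subset\mathbb R^2$ is countable. Let $K$ be compact and disjoint from $Z$. For $P\in\mathcal S$ and $\varepsilon>0$, there are $\rho>0$ and $\tilde P\in\mathcal S$ such that $\tilde P$ fixes $Z_\rho$ and is within $\varepsilon$ of $P$ on $K$.*

Since $S(\phi,C+\delta I)\to S(\phi,C)$ as $\delta\downarrow0$, we may assume $P=\prod_{j=1}^nS(\phi_j,C_j)$ with every $C_j\in\mathcal C$ positive definite. Let $X$ be the concatenated process on $[0,n]$.

In each stage, the first two coordinates of $X$ are a time change of a nondegenerate planar Brownian motion. Such a motion avoids $\Lambda$ at all positive times. So $X$, started outside $Z$, almost surely avoids $Z$. Its path is compact, and hence

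$$p_\rho(x):=\mathbb P_x(X\text{ meets }Z_{2\rho})\downarrow0\quad\text{as }\rho\downarrow0,\qquad x\in K.$$

The event is closed in path space, so $p_\rho$ is upper semicontinuous. By Dini's theorem the convergence is uniform on $K$.

Now multiply each $\phi_j$ by a $C_b^\infty$ function equal to $0$ on $Z_\rho$ and $1$ off $Z_{2\rho}$. The new process agrees with $X$ unless $X$ meets $Z_{2\rho}$. This proves (A3).

**Step 4: parking.** In Steps 4–6 the rule is shape-changing. Put $C_0=\sum_j\Sigma(e_j)$. Some $C_1=\Sigma(v_0)$ is not a multiple of $C_0$, since otherwise the shape would be fixed. Choose coordinates in which $C_0+C_1=I$ and $C_1$ is diagonal with its first two entries distinct.

The span of $C_0$ and $C_1$ then contains a diagonal matrix $\Theta$ with $\Theta_{11}=1$ and $\Theta_{22}=-1$. For small $\epsilon_0\in(0,1)$, the matrices $I\pm\epsilon_0\Theta$ are positive combinations of $C_0$ and $C_1$, so they lie in $\mathcal C$.

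**(A4)** *Let $\Gamma$ be a translate of $h\mathbb Z^2\times\mathbb R^{d-2}$, with $0<h<1$. For every $\rho>0$ there is $Q\in\mathcal S$ such that, for all $x$ and $Y\sim Q(x,\cdot)$,*

$$\mathbb P\big(Y\in\Gamma_\rho,\ |Y-x|\le\sqrt h\big)\ge1-Ch.$$

*The constant $C$ is independent of $h$ and $\rho$.*

We first build a Lyapunov function on $\mathbb R^2/\mathbb Z^2$. Let $r$ be the distance to $0$ and $\alpha$ the polar angle. Let $\eta$ be a smooth radial cutoff equal to $1$ for $r\le1/8$ and $0$ for $r\ge1/4$. Let $G$ solve $\Delta G=2\pi(\delta_0-1)$, so that $G-\log r$ is smooth near $0$. For $0<\epsilon<\epsilon_0$, set

$$s=\epsilon\eta\cos2\alpha,\qquad L=\Delta+s(\partial_1^2-\partial_2^2),\qquad U=G-\frac\epsilon{16}\eta\cos4\alpha.$$

For $0<r\le1/8$,

$$s(\partial_1^2-\partial_2^2)\log r=-\frac{\epsilon(1+\cos4\alpha)}{r^2},\qquad \Delta\Big(-\frac\epsilon{16}\cos4\alpha\Big)=\frac{\epsilon\cos4\alpha}{r^2}.$$

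Thus $LU=-2\pi+O(\epsilon)-(\epsilon+O(\epsilon^2))r^{-2}$ there, while $LU=-2\pi+O(\epsilon)$ for $r\ge1/8$. Fix $\epsilon$ so small that $LU\le-\epsilon/(2r^2)$ everywhere off $0$.

Also $|\nabla U|\le C/r$. So for small $\beta\in(0,1)$, the function $\Psi=e^{\beta U}$ satisfies

$$\Psi\asymp r^\beta,\qquad L\Psi\le\beta\Psi\big(LU+2\beta|\nabla U|^2\big)\le-\frac{\beta\epsilon\Psi}{4r^2}\le-c<0. \tag{4}$$

Rescale and translate $s$ and $\Psi$ to the lattice of $\Gamma$, obtaining functions $s_h,\Psi_h$ of $(x_1,x_2)$. Put $\rho_0=\rho h^{1/\beta}/2$. Let $\chi(x_1,x_2)$ be smooth and periodic, equal to $0$ on $\Gamma_{\rho_0}$ and $1$ off $\Gamma_{2\rho_0}$. Let $Q$ be the time-one operator of the driftless diffusion $X$ with covariance

$$2\chi^2(I+s_h\Theta)=\sum_\pm\chi^2\big(1\pm s_h/\epsilon_0\big)(I\pm\epsilon_0\Theta).$$

By (A1), $Q\in\mathcal S$. The process stops at zeros of $\chi$. So we may assume that it starts outside $\Gamma_{\rho_0}$, and it then stays where $\Psi_h$ is smooth. By (4) and Itô's formula,

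$$\Psi_h(X_t)+ch^{-2}\int_0^t\chi(X_{t'})^2dt'$$

is a supermartingale. Hence $\mathbb E\int_0^1\chi(X_t)^2dt\le Ch^2$.

This gives $\mathbb E|X_1-x|^2\le Ch^2$, and so $\mathbb P(|X_1-x|>\sqrt h)\le Ch$. It also gives $\mathbb P(\tau>1)\le Ch^2$, where $\tau$ is the entrance time of $\Gamma_{2\rho_0}$. Finally, optional stopping and $\Psi\asymp r^\beta$ give

$$\mathbb P(\tau\le1,\ X_1\notin\Gamma_\rho)\le C(2\rho_0/\rho)^\beta=Ch.$$

These three bounds prove (A4).

**Step 5: separating two groups.**

**(A5)** *For disjoint compact sets $E_1,E_2$, operators $P_1,P_2\in\mathcal S$ and $\varepsilon>0$, some $P\in\mathcal S$ is within $\varepsilon$ of $P_j$ on $E_j$ for both $j$.*

Let $K_j$ be the closed $\delta$-neighborhood of $E_j$, with $\delta$ so small that $K_1\cap K_2=\emptyset$. Take $h<1$ with $\sqrt h\le\delta/2$. Put $\Gamma=h\mathbb Z^2\times\mathbb R^{d-2}$ and $\Gamma'=\Gamma+(h/2)e_1$. We choose four operators, in the reverse of the order in which they act.

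1. By (A3), choose $\rho'$ and $\tilde P_2$ such that $\tilde P_2$ fixes $\Gamma'_{\rho'}$ and is within $h$ of $P_2$ on $K_2\cap\Gamma_{h/4}$.
2. By (A4), choose $Q'$ for $\Gamma'$ and $\rho'$.
3. Apply (A3) to $P_1Q'$, with $Z=\Gamma\cap K_2$ and $K=K_1$. This gives $\rho\le h/4$ and an operator $R$ fixing $Z_\rho$. Take the accuracy so fine that $R\tilde P_2$ is within $h$ of $P_1Q'\tilde P_2$ on $K_1$.
4. By (A4), choose $Q$ for $\Gamma$ and $\rho$.

Set $P=QR\tilde P_2$ and let $Y\sim Q(x,\cdot)$. Outside an event of probability $Ch$, we have $Y\in\Gamma_\rho$ and $|Y-x|\le\sqrt h$. Assume this holds.

If $x\in E_2$, the point of $\Gamma$ nearest to $Y$ is within $\sqrt h+\rho\le\delta$ of $x$. So $Y\in Z_\rho\cap K_2\cap\Gamma_{h/4}$. Thus $R$ fixes $Y$, and $\tilde P_2(Y,\cdot)$ is within $h$ of $P_2(Y,\cdot)$.

If $x\in E_1$, then $Y\in K_1$. The operator $Q'\tilde P_2$ moves any point by at most $\sqrt h$, except with probability $Ch$. Thus $R\tilde P_2(Y,\cdot)$ is within $C\sqrt h$ of $P_1(Y,\cdot)$.

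In both cases the total error is at most $C\sqrt h+\omega(\sqrt h)$, where $\omega$ is a modulus of continuity for $P_1$ and $P_2$ on $K_1\cup K_2$. Take $h$ small.

**Step 6: gating.**

**(A6)** *If $P_1,\dots,P_n\in\mathcal S$, and $\theta_1,\dots,\theta_n\ge0$ are continuous with sum $1$, then the operator $f\mapsto\sum_j\theta_jP_jf$ belongs to $\mathcal S$.*

By approximation we may take the weights positive, and by induction it suffices to treat two operators. Put $\Pi=\theta_1P_1+\theta_2P_2$.

Divide $[-n,n]^d$ into cubes of side $1/n$. In the interior of each, place two disjoint closed boxes whose volume fractions are within $1/n$ of $\theta_1$ and $\theta_2$ at its center. The unions $E_1^n,E_2^n$ satisfy $1_{E_j^n}\to\theta_j$ weak-$*$ in $L^\infty$.

Let $P^n$ be given by (A5) for these sets, with accuracy $1/n$. Then $P^ng\to\Pi g$ weak-$*$ for every bounded Lipschitz $g$. Convolving with a Gaussian gives $H_tP^n\to H_t\Pi$, so $H_t\Pi\in\mathcal S$. Let $t\downarrow0$.

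**Step 7: conclusion.** Let the rule be shape-changing, and let $g$ be a continuous map into the simplex. Take $P_k$ from (A2) for each class $k$. By (A6), $P=\sum_kg^kP_k$ belongs to $\mathcal S$. Each component of $Pf-g$ is at most $2\varepsilon$ in absolute value on $K$. With (A1), this proves universality.

The implication 1⇒2 is estimate (3), whose proof does not use this appendix. The implication 2⇒3 is Rellich's theorem. For 3⇒1, suppose the shape is not fixed, and let $0\ne f\in C_c$.

Suppose first that the rule is nondegenerate. Since $H_tf\to0$ as $t\to\infty$, (A6) places the functions $\sin^2(nx_1)f(x)$ in the closure of $\{\mathcal T^vf\}$. They have no subsequence converging in $L^1_{\rm loc}$.

Otherwise $\Sigma(v_0)$ is singular for some $v_0\ne0$. Let $Y\sim\mathcal N(0,\Sigma(v_0))$ if $\Sigma(v_0)\ne0$, and let $Y=v_0$ if $\Sigma(v_0)=0$. Choose $\xi\ne0$ with $\xi\cdot Y=0$ almost surely, and put $\phi_n(x)=\ell\sin(n\xi\cdot x)$. The functions

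$$g_n(x)=\mathbb Ef\big(x+\phi_n(x)Y\big)$$

lie in the closure of $\{\mathcal T^vf\}$. Indeed, use $S(\phi_n,\Sigma(v_0))$ in the first case and cutoffs of the noiseless field $\phi_nv_0/T$ in the second. In both cases $\phi_n$ is constant along paths.

Take a ball on which $|f|\ge2\gamma>0$. Since $Y\ne0$ almost surely, we can fix $\ell$ so large that $|g_n|\le\gamma/2$ on this ball wherever $|\sin(n\xi\cdot x)|\ge1/2$. By uniform continuity, $|g_n|\ge\gamma$ on the ball wherever $|\sin(n\xi\cdot x)|$ is below a positive threshold independent of $n$. Both regions are periodic unions of slabs, of fixed positive density and vanishing period. So no subsequence converges in measure. ∎

## B PROOF OF THEOREM 2

Both rules are shape-changing and have $\Sigma(e_j)=\kappa^2e_je_j^\top$. Fix $y\in\mathbb R^d$. If $dX_j=\kappa\tanh(X_j-y_j)\,dB$, then $X_j-y_j$ is a martingale of constant sign. It therefore converges and has finite quadratic variation, which forces its limit to be $0$.

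Hence $\prod_jS\big(t\tanh(x_j-y_j),\Sigma(e_j)\big)(x,\cdot)\to\delta_y$ for each $x$ as $t\to\infty$. Preceding this product by $H_1$ makes the convergence locally uniform. So the constant kernel $\delta_y$ belongs to $\mathcal S$. By (A6), so does every finite mixture $\sum_i\theta_i(x)\delta_{y_i}$ with continuous weights.

These mixtures are dense. Given $P$, take a finite continuous partition of unity $(\psi_i)$ that is fine on a large ball, points $y_i\in\operatorname{supp}\psi_i$, and $\theta_i=P\psi_i$. The measures $P(x,\cdot)$ are tight for $x$ in a compact set, so the mixtures converge to $P$ as the ball grows and the mesh shrinks. Now apply (A1). ∎

## C PROOF OF THEOREM 3

Put $a=q(v)/2$ and $\lambda=2/\kappa^2$, so that $|v|^2\le\lambda a$. Write $c=\operatorname{cap}(r,R)$. Fix $F\in C_c^\infty(B_r;\mathbb R^d)$ with $\|F\|_2^2=c$, and solve the forward equation of (1):

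$$\partial_tm=\Delta(am)-\operatorname{div}(vm),\qquad m(0)=\operatorname{div}F.$$

The fields $v$ and $M_kv$ are smooth and compactly supported. The Feynman–Kac formula therefore gives a solution that is compactly supported, smooth in $x$, and continuous and piecewise smooth in $t$. It satisfies $\int m=0$ and

$$\int\mathcal T^vf\,\operatorname{div}F=\int f\,m(T). \tag{5}$$

**Step 1: the global energy.** This step is the duality computation of Pierre & Schmitt (1997), with a drift added. Let $\varphi$ be the Newtonian potential with $\Delta\varphi=m$. Since $\int m=0$, we have $\nabla\varphi\in L^2$. Set

$$E=\int|\nabla\varphi|^2,\qquad D=\int am^2.$$

Then $E(0)\le\|F\|_2^2=c$, and

$$E'=-2D-2\int m\,v\cdot\nabla\varphi\le-2D+2\sqrt{\lambda DE}\le\tfrac\lambda2E. \tag{6}$$

**Step 2: an obstacle problem.** We replace the usual fixed cutoff by one adapted to $m$. Let $\mathcal W$ consist of the functions $0\le w\le1$ with $1-w\in H^1_0(B_R)$, extended by $1$ outside $B_R$. Define

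$$V(t)=\min_{w\in\mathcal W}J_t(w),\qquad J_t(w)=\frac12\int_{\mathbb R^d}|\nabla w|^2+\int_{\mathbb R^d}|m(t)|\,w.$$

A minimizer exists by the direct method. Since $m(0)$ is supported in $B_r$, we have $V(0)\le c/2$.

Let $w$ be the minimizer at time $t$, and let $\psi\ge0$ be Lipschitz with compact support. For $s>0$ the function $\min(w+s\psi,1)$ lies in $\mathcal W$, and truncation does not increase $J_t$. So $J_t(w)\le J_t(w+s\psi)$, which gives

$$-\int\nabla w\cdot\nabla\psi\le\int|m|\,\psi. \tag{7}$$

The function $V$ is Lipschitz, and $V(t+s)-V(t)\le\int(|m(t+s)|-|m(t)|)\,w$. Moreover, $\partial_tm=0$ almost everywhere on the space-time set $\{m=0\}$. Hence $V'\le\int w\operatorname{sgn}(m)\,\partial_tm$ for almost every $t$.

Kato's inequality $\operatorname{sgn}(m)\Delta m\le\Delta|m|$ yields

$$\operatorname{sgn}(m)\,\partial_tm\le\Delta(a|m|)-\operatorname{div}(v|m|)$$

in distributions. Test this with mollifications of $w$ and pass to the limit. Then apply (7) with $\psi=a|m|$:

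$$V'\le-\int\nabla w\cdot\nabla(a|m|)+\int|m|\,v\cdot\nabla w\le D+\sqrt{2\lambda DV}. \tag{8}$$

**Step 3: combining the two.** The dissipation in (6) absorbs the term $D$ in (8). For $Y=E+V$,

$$Y'\le-D+\sqrt{\lambda D}\,\big(2\sqrt E+\sqrt{2V}\big)\le-D+\sqrt{6\lambda DY}\le\tfrac32\lambda Y.$$

Thus $E(T)\le ce^{\lambda T/2}$ and $Y(T)\le\frac32ce^{3\lambda T/2}$.

At time $T$, split $f=fw+f(1-w)$ and integrate the second part by parts:

$$\begin{aligned}\Big|\int fm\Big|&\le\|f\|_\infty\int|m|w+\sqrt E\,\Big(\|\nabla f\|_{L^2(B_R)}+\|f\|_\infty\|\nabla w\|_2\Big)\\&\le\sqrt{E(T)}\,\|\nabla f\|_{L^2(B_R)}+\|f\|_\infty Y(T).\end{aligned}$$

The last line uses $\sqrt E\,\|\nabla w\|_2\le\frac12E+\frac12\|\nabla w\|_2^2$. Insert this in (5), divide by $\|F\|_2=\sqrt c$, and take the supremum over $F$. This proves (3).

**Step 4: optimality.** Let $Z=\{y\}\times\mathbb R^{d-2}$ pass through the center of the given ball. By (A1)–(A3), there are $u_n=\mathcal T^{v_n}f^1$ that converge to $f^1<1$ on $Z$ and to $1$ off $Z$. So no subsequence is equicontinuous on any disc centered on $Z$ and orthogonal to it.

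Suppose $(u_n)$ were bounded in $W^{1,p}$ on the ball for some $p>2$. By Fubini's theorem and Fatou's lemma, a subsequence would be bounded in $W^{1,p}$ on one such disc. Morrey's inequality would make it equicontinuous there, a contradiction. ∎

## D PROOF OF THEOREM 4

**Fixed shape.** By (3), $\mathcal G$ is bounded in $H^1([0,1]^d)$. In the orthonormal cosine basis $(\varphi_k)$, this gives $\sum_k|k|^2\langle g,\varphi_k\rangle^2\le C$. Estimate the coefficients with $|k|\le n$ by $N^{-1}\sum_iy_i\varphi_k(x_i)$, and set the others to zero. Each estimate is unbiased with variance at most $1/N$. The risk is therefore at most $C(n^d/N+n^{-2})$. Take $n\asymp N^{1/(d+2)}$.

For the lower bound, taking $v=0$ shows that $\mathcal F\subset\mathcal G$, and we use the classical argument for $\mathcal F$. Perturb the constant $1/2$ by bumps of height $c/n$ and arbitrary signs on the $n^d$ grid cells. Changing one sign gives squared distance of order $n^{-d-2}$ and Kullback–Leibler divergence $O(Nn^{-d-2})=O(1)$. Assouad's lemma (Tsybakov, 2009) then bounds the risk below by a constant times $n^d\cdot n^{-d-2}=n^{-2}$.

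**Shape-changing.** The estimator $1/2$ gives $\mathcal R_N\le1/4$. For the converse, note that $(1+e^{-x_1})^{-1}\in\mathcal F$. By Theorem 1, $\mathcal G$ is $L^1$-dense among the measurable functions $[0,1]^d\to[0,1]$.

We may assume that $\hat g$ takes values in $[0,1]$. Its risk is then continuous in $g$ for the $L^1$ norm, so the supremum may be taken over all these functions. Let $g$ take independent fair values in $\{0,1\}$ on $n^d$ equal cells. A given cell contains no sample with probability at least $1-N/n^d$, and in that case the mean squared error on it is at least $1/4$. Thus $\mathcal R_N\ge(1-N/n^d)/4$. Let $n\to\infty$. ∎
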